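# Sharp roughness thresholds for gradient-free optimisation with self-normalised weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based search moves the mean of a Gaussian towards a weighted average of $N$ particles while the variance $\gamma$ decreases to zero. With exact expectations it is a stochastic gradient descent, however rough the loss. We ask how rough the loss may be before the particle algorithm stops descending. For any fixed $N\geq2$, the algorithm descends on all noisy $\alpha$-Hölder losses if and only if $\alpha>1/3$. For $\alpha\le1/3$, an arbitrarily small zero-mean noise can make it follow any bounded Lipschitz vector field. Without noise, the threshold is $1/5$ in dimension at least two. When $N$ grows polynomially, descent holds if $N\gg\gamma^{(3\alpha-1)/2}$ with noise and if $N\gg\gamma^{(5\alpha-1)/6}$ without. Both exponents are sharp, including for discontinuous losses. The proofs identify the part of the self-normalisation bias that is not a gradient.

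## 1 Introduction

We consider the minimisation over $\mathbb R^d$ of $l(\theta)=\mathbb E[\ell(\theta,U)]$ from evaluations of a possibly irregular loss $\ell$. The scenario is called *noiseless* when $\ell(\theta,u)=l(\theta)$. With $Z\sim\mathcal N_d(0,I)$ and $\mathbb E_Z$ the expectation over Gaussian variables only, let
$$\mathcal L_\gamma(\theta,u)=-\log\mathbb E_Z\big[e^{-\ell(\theta+\sqrt\gamma Z,u)}\big],\qquad L_\gamma(\theta)=\mathbb E[\mathcal L_\gamma(\theta,U)].$$
Andrieu et al. (2025) study the recursion
$$\theta_{n+1}=\theta_n-\beta_n\nabla\mathcal L_{\gamma_n}(\theta_n,U_{n+1}),\tag{1}$$
where the $U_n$ are independent copies of $U$ and $\gamma_n\to0$. In their analysis, the Hölder exponent $\alpha\in[0,1]$ of the loss affects only the admissible step sizes.

The gradient in (1) is a ratio of integrals, which in practice is estimated by self-normalised importance sampling. Given independent copies $Z_1,\dots,Z_N$ of $Z$, let
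$$p_i=\frac{e^{-\ell(\theta+\sqrt\gamma Z_i,U)}}{\sum_{j=1}^Ne^{-\ell(\theta+\sqrt\gamma Z_j,U)}},\qquad Y=\sum_{i=1}^N\Big(p_i-\frac\chi N\Big)Z_i.$$
The choice $\chi=0$ gives the usual estimator, and $\chi=1$ gives a centred version with the same mean. The algorithm is
$$\theta_{n+1}=\theta_n+\beta_n\gamma_n^{-1/2}Y_{n+1},\qquad n\ge1,\tag{2}$$
where $\theta_1$ is given and $Y_{n+1}$ is computed from fresh variables at $(\theta,\gamma,N)=(\theta_n,\gamma_n,N_n)$.

We ask whether there is a degree of roughness at which (2) ceases to be a descent method, although (1) remains one. There is, and it depends on whether the loss is noisy.

| | noisy | noiseless |
|---|---|---|
| size of the non-gradient drift | $N^{-1}\gamma^{(3\alpha-1)/2}$ | $N^{-3}\gamma^{(5\alpha-1)/2}$ |
| critical $\alpha$ for fixed $N$ | $1/3$ | $1/5$ |
| critical $N$ for $\alpha=0$ | $\gamma^{-1/2}$ | $\gamma^{-1/6}$ |

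In Section 2.1 we compute the non-gradient drift (Proposition 1). In Section 2.2 we show that (2) descends when this drift vanishes (Theorem 1), and Section 2.3 gives the converse results (Theorems 2 and 3). Earlier work is discussed in Section 2.4 and an explicit example in Section 3. All proofs are in Section 5.

## 2 Main results and discussion

### 2.1 The mean field of the particle algorithm

Fix $\alpha\in[0,1]$. We use the following assumptions on the loss, which is taken to be jointly measurable.

**A1.** $\mathbb E|\ell(0,U)|<\infty$ and $\inf l>-\infty$.

**A2.** There are $\alpha'\in[\alpha,2]$, $\upsilon>0$ and a function $J\geq0$ with $\mathbb E[e^{\upsilon J(U)(1+\|Z\|^{\alpha'})}]<\infty$ such that
$$|\ell(\theta,u)-\ell(\theta',u)|\le J(u)\big(\|\theta-\theta'\|^\alpha+\|\theta-\theta'\|^{\alpha'}\big)\quad\text{for all }\theta,\theta',u.$$
If $\alpha=0$, the function $J$ is bounded.

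Apart from the last requirement, these are essentially the assumptions of Andrieu et al. (2025). The case $\alpha=0$ allows discontinuities.

The mean field of (2) is $h_{\gamma,N}(\theta)=\gamma^{-1/2}\mathbb E[Y]$. To describe it, write $q=1/N$ and define the centred importance weight and its moments by
$$\xi=e^{\mathcal L_\gamma(\theta,U)-\ell(\theta+\sqrt\gamma Z,U)}-1,\qquad c_j=\mathbb E_Z[\xi^j].$$
We introduce the corrected potential $V_{\gamma,N}=L_\gamma-\mathbb E[\Psi_q(c)]$, where
$$\Psi_q(c)=-qc_2+q^2c_3-q^3c_4+q^4c_5-q^2(2-3q)c_2^2+q^3(6-10q)c_2c_3.$$

**Proposition 1.** *Assume A1–A2. The following hold uniformly in $\theta\in\mathbb R^d$, $N\ge2$ and $\gamma$ small enough.*

1. *We have*
$$h_{\gamma,N}=-(1-q)\big\{\nabla V_{\gamma,N}-q\,\mathbb E[c_2\nabla\mathcal L_\gamma]\big\}+O\big(q^2\gamma^{(4\alpha-1)/2}\big).\tag{3}$$
2. *In the noiseless scenario, if $q\gamma^\alpha$ is small enough, there is a scalar function $\lambda$ with values in $[1/4,2]$ such that*
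$$h_{\gamma,N}=-\lambda\big\{\nabla V_{\gamma,N}-q^3c_2\nabla c_3+O\big(q^3\gamma^{(6\alpha-1)/2}\big)\big\}.\tag{4}$$

The leading term of the bias is thus a gradient, and the first obstruction to descent is the cubic term in (3). For each value of $U$, this term only changes the length of the step. It can create a new direction once it is averaged over $U$. Without noise it is absorbed in $\lambda$, and the first obstruction is the quintic term in (4).

### 2.2 Descent above the thresholds

We use polynomial schedules.

**S.** $\beta_n=\beta_1n^{-\iota}$, $\gamma_n=\gamma_1n^{-\kappa}$ and $N_n=\lceil N_1n^\nu\rceil$, where $\beta_1,\gamma_1,\kappa>0$, $\nu\ge0$, $N_1\ge2$ is an integer, and $\kappa(2-\alpha/2-\chi\alpha)<\iota\le1$.

For $\chi=1$, the last condition is the one used for (1) by Andrieu et al. (2025, Theorem 1). Write
$$V_n=V_{\gamma_n,N_n},\qquad\sigma_n=\sum_{k<n}\beta_k,\qquad I_n(T)=\{m\ge n:\sigma_m-\sigma_n\le T\}.$$

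**Definition 1.** The recursion is *asymptotically descending* if, almost surely, for every $T>0$,
$$\lim_{n\to\infty}\ \max_{m\in I_n(T)}\big\{L_{\gamma_m}(\theta_m)-L_{\gamma_n}(\theta_n)\big\}=0.$$

When $\alpha>0$ we have $L_\gamma\to l$ uniformly, so the difference above may be replaced by $l(\theta_m)-l(\theta_n)$. The property then does not depend on any choice of smoothing.

**Theorem 1.** *Assume A1–A2 and S, with $(\alpha,\iota)\ne(0,1)$. Assume that $\nu>\kappa(1-3\alpha)/2$, or that the scenario is noiseless and $\nu>\kappa(1-5\alpha)/6$. Then:*

1. *the recursion (2) is asymptotically descending;*
2. *$\liminf_n\|\nabla V_n(\theta_n)\|=0$ almost surely, and $\sup_\theta|V_n(\theta)-L_{\gamma_n}(\theta)|\to0$;*
3. *if $\iota=1$, then $l(\theta_n)$ converges almost surely to a finite limit.*

**Remark 1.** The same proof with $q=0$ applies to (1), with no threshold on $\alpha$.

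**Remark 2.** We have $\|\nabla V_{\gamma,N}-\nabla L_\gamma\|=O(q\gamma^{\alpha-1/2})$. If $\nu>\kappa(1-2\alpha)/2$, it follows that $\liminf_n\|\nabla L_{\gamma_n}(\theta_n)\|=0$ as well. This is the range in which (2) can be treated as a vanishing perturbation of a time change of (1). For fixed $N$ it is $\alpha>1/2$.

### 2.3 Loss of descent below the thresholds

When the noisy condition fails, the objective no longer constrains the limiting dynamics.

**Theorem 2.** *Assume S, with $\nu\le\kappa(1-3\alpha)/2$ and $\nu<\kappa/2$. Let $l$ be bounded below with a bounded Lipschitz gradient. Let $B$ be any bounded Lipschitz vector field, with flow $(\Phi_t)$, and let $\varepsilon>0$. There is a loss $\ell$ satisfying A1–A2, with $\mathbb E[\ell(\cdot,U)]=l$ and $|\ell-l|\le\varepsilon$, such that:*

1. *$\nabla L_\gamma\to\nabla l$ uniformly as $\gamma\to0$;*
2. *for every $\theta_1$ and $T$, the iterates (2) almost surely satisfy*
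$$\lim_{n\to\infty}\ \max_{m\in I_n(T)}\|\theta_m-\Phi_{\sigma_m-\sigma_n}(\theta_n)\|=0.$$

*In particular, for any $\theta^\dagger\in\mathbb R^d$ the loss can be chosen so that $\theta_n\to\theta^\dagger$ almost surely.*

By part 1, this noise has no asymptotic effect on the mean field of (1). In the next statement, $\theta^{(j)}$ denotes the $j$th coordinate of $\theta$.

**Theorem 3.** *Assume S, with $d\ge2$, $\nu<\kappa(1-5\alpha)/6$ and $\iota+\nu\le1$. Let $l_0$ be Lipschitz and bounded below, and let $\varepsilon>0$. There are a noiseless objective $l$ and integers $n_k<m_k<n_{k+1}$ such that:*

1. *the supremum norm and the $\alpha$-Hölder constant of $l-l_0$ are at most $\varepsilon$;*
2. *$\sigma_{m_k}-\sigma_{n_k}\to0$ and, for every $\theta_1$, almost surely $\theta^{(1)}_{m_k}-\theta^{(1)}_{n_k}\to+\infty$.*

*If $l_0$ is coercive, then $\limsup_nl(\theta_n)=\infty$ almost surely. If $l_0(\theta)=\sin\theta^{(1)}$ and $\varepsilon\le1/4$, then (2) is not asymptotically descending and $l(\theta_n)$ almost surely has no limit.*

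The condition $\iota+\nu\le1$ is automatic for fixed $N$. We combine the three theorems, taking $l(\theta)=\sin\theta^{(1)}$ and $B=(1,0,\dots,0)$ in Theorem 2.

**Corollary 1.** *Assume S with $N_n=N\ge2$ fixed.*

1. *The recursion (2) is asymptotically descending for every loss satisfying A1–A2 if and only if $\alpha>1/3$.*
2. *It is asymptotically descending for every such noiseless loss if $\alpha>1/5$. This fails if $\alpha<1/5$ and $d\ge2$.*

*When $\iota=1$, both statements also hold for the almost sure convergence of $l(\theta_n)$.*

### 2.4 Links to the literature

Andrieu et al. (2024, 2025) analyse (1), run particle versions in their experiments, and leave the analysis of these versions open. The proof of Theorem 1 adapts their descent argument, with $V_n$ in place of $L_{\gamma_n}$. The control of fluctuations on the windows $I_n(T)$ follows Benaïm (1999).

The bias of self-normalised importance sampling is of order $1/N$ (Agapiou et al., 2017). Convergence analyses usually control its size, either through growing samples (Zhou and Hu, 2014) or by accepting a residual error (Tadić and Doucet, 2017). Three recent papers treat the weighted-mean update for noiseless objectives.

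- Naldi et al. (2026) keep the variance fixed. They prove almost sure convergence of bounded trajectories when $N_n\asymp n^p$, with $p>3$ in general and $p>2$ in the convex case.
- Fiedler and Borghi (2026) give finite-horizon guarantees at low temperature for sufficiently large $N$.
- Yi et al. (2026) anneal both variance and temperature, for objectives that are smooth and strongly convex near the optimum.

These results give sufficient conditions, in regimes different from ours. We are not aware of earlier necessary conditions in terms of regularity, or of earlier descent results for (2) with fixed $N$ on Hölder losses.

Moment expansions of functions of a sample mean are classical; see Nowozin (2018) for importance weights. The new point in Proposition 1 is to carry out the expansion modulo gradients and positive factors.

The count that gives $1/3$ is the one behind Onsager's exponent for the Euler equations: three increments divided by one length scale (Constantin et al., 1994; Duchon and Robert, 2000). The noise in Theorem 2 is inspired by the lacunary field with non-zero energy flux of Eyink (1994). Theorem 3 uses fast oscillations to prescribe local moments, a standard device in homogenisation and convex integration.

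## 3 Example: A smooth objective with rough noise

Let $g(x)=\cos x-\sin2x$. For $a\in(0,1)$ and $k_0\in\mathbb N$, define
$$W(x)=\sum_{k\ge k_0}\omega_k^{-a}g(\omega_kx+\varphi_k),\qquad\omega_k=2^{k+\rho},\tag{5}$$
where $\rho$ is uniform on $[0,1]$, the $\varphi_k$ are uniform on $[0,2\pi]$, and all are independent. The process $W$ is centred and stationary, and $|W|\le C2^{-ak_0}$. Moreover,
$$|W(x)-W(x')|\le C\sum_k\omega_k^{-a}\min(1,\omega_k|x-x'|)\le C\min(1,|x-x'|^a).$$

Take $d=1$, $a=1/3$, $l(\theta)=\sqrt{1+\theta^2}$ and $\ell=l+AW$ with $A>0$. For fixed $N$, formula (13) below gives
$$\lim_{\gamma\to0}h_{\gamma,N}(\theta)=\Big(1-\frac1N\Big)\Big(\frac{A^3}{2N}-l'(\theta)\Big)$$
uniformly in $\theta$. By the last step of Section 5.3, if $A^3<2N$ the iterates converge to the solution of $l'(\theta)=A^3/(2N)$, which is not the minimiser. If $A^3>2N$ they tend to $+\infty$.

On the positive side, the sample sizes that Theorem 1 requires grow slowly. The classification example of Andrieu et al. (2025) has $\alpha=0$, $\iota=0.5$ and $\kappa=0.2$. Without their adaptive rescaling, it is covered by any $\nu>1/10$ with mini-batches and any $\nu>1/30$ with the full data.

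## 4 Conclusion and future work

The thresholds come from the form of the weights. If $p_i$ is replaced by $-\log(1-p_i)$, the mean field is exactly $\nabla_\theta\mathbb E\log\sum_je^{-\ell(\theta+\sqrt\gamma Z_j,U)}$. This is a leave-one-out identity used in variational inference (Mnih and Rezende, 2016; Liévin et al., 2020), and our results give a reason to consider such weights for rough losses.

Some boundary cases are not settled here. With noise, they are $(\alpha,\nu)=(0,\kappa/2)$ and the positive result at $(\alpha,\iota)=(0,1)$. Without noise, they also include the critical line $\nu=\kappa(1-5\alpha)/6$, and necessity when $d=1$ or $\iota+\nu>1$.

## 5 Proofs

Write $\delta=\gamma^{\alpha/2}$, $D=\sqrt\gamma\,\nabla_\theta$ and $b_j=\mathbb E_Z[Z\xi^j]$. For a random variable $X$ depending on $(\theta,\gamma,N)$, the notation $X=\mathcal O(x)$ means the following: for every $p\geq1$ there are $C_p,\bar\gamma_p>0$ such that $\|X\|_{L^p}\le C_px$ for all $\theta$, all $N\ge2$ and all $\gamma\le\bar\gamma_p$. Such bounds can be multiplied, by Hölder's inequality, and they are preserved by $\mathbb E_Z$.

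We use the following consequence of the Burkholder and Minkowski inequalities. For martingale differences $(X_k)$ and $p\ge2$,
$$\Big\|\max_m\Big|\sum_{k\le m}X_k\Big|\Big\|_{L^p}^2\le C_p\sum_k\|X_k\|_{L^p}^2.\tag{6}$$

### 5.1 Proof of Proposition 1

#### 5.1.1 Preliminary estimates

Let $f(z)=\ell(\theta+\sqrt\gamma z,U)-\ell(\theta,U)$. For $\gamma\leq1$, A2 gives $|f(z)|\le2\delta J(U)(1+\|z\|^{\alpha'})$. When $\alpha=0$ it also gives $|f(z)|\le C(1+\gamma\|z\|^2)$. In all cases,
$$f(Z)=\mathcal O(\delta),\qquad e^{|f(Z)|}=\mathcal O(1).\tag{7}$$
Since $1+\xi=e^{-f(Z)}/\mathbb E_Z[e^{-f(Z)}]$, Jensen's inequality and the bound $|e^x-1-x|\le x^2e^{|x|}$ yield
$$\xi=-\{f(Z)-\mathbb E_Zf(Z)\}+\mathcal O(\delta^2),\qquad(1+\xi)^{-1}=\mathcal O(1),\qquad\mathcal L_\gamma-\ell=\mathcal O(\delta).\tag{8}$$
In particular, $b_j$ and $c_j$ are $\mathcal O(\delta^j)$.

The estimates in Section 5.1 use only (7). They therefore also hold, with $\delta=\epsilon\le1$ and all $\gamma\le1$, for noiseless objectives bounded by $C\epsilon$. We use this in Section 5.4.

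**Lemma 1.** *We have $D\mathcal L_\gamma=-b_1$ and*
$$b_j=Dc_j+j(c_j+c_{j-1})b_1,\qquad j\geq2.\tag{9}$$
*For small $\gamma$, the function $V=V_{\gamma,N}$ satisfies*
$$|L_\gamma-l|+\|DV\|+\gamma\|\nabla^2V\|+\gamma|\partial_\gamma V|\le C\delta,$$
$$|V-L_\gamma|+\|D(V-L_\gamma)\|\le Cq\delta^2,\qquad|V_{\gamma,N}-V_{\gamma,N'}|\le C|1/N-1/N'|.$$

*Proof.* For a polynomial $P$, let $M_j[P]=\mathbb E_Z[P(Z)\xi^j]$, so that $M_j[P]=\mathcal O(\delta^j)$. Let $\partial$ be either $\sqrt\gamma\,\partial_{\theta^{(i)}}$ or $\gamma\partial_\gamma$, and set, respectively,
$$\partial^*P=z^{(i)}P-\partial_iP\qquad\text{or}\qquad\partial^*P=\tfrac12\{(\|z\|^2-d)P-z\cdot\nabla P\}.$$
We write the expectations as integrals in $x=\theta+\sqrt\gamma z$ and differentiate. For each fixed $j$ this is legitimate when $\gamma$ is small, because $\ell$ grows subquadratically if $\alpha'<2$, and A2 forces $J$ to be essentially bounded if $\alpha'=2$. We obtain $\partial\mathcal L_\gamma=-M_1[\partial^*1]$ and
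$$\partial M_j[P]=M_j[\partial^*P]-j\big(M_j[P]+M_{j-1}[P]\big)M_1[\partial^*1].$$
Taking $P=1$ gives (9). By induction, iterated derivatives of this kind are $\mathcal O(\delta)$ for $\mathcal L_\gamma$ and $\mathcal O(\delta^j)$ for $c_j$. These moment bounds allow differentiation under the expectation over $U$. The estimates follow from (8) and the fact that $\Psi_q/q$ is a polynomial in $q,c_2,\dots,c_5$ which vanishes at $c=0$. ∎

#### 5.1.2 Expansion modulo gradients

Let $\xi_i$ be the value of $\xi$ at $Z_i$, and let $\bar\xi=q\sum_i\xi_i$. By (6), applied conditionally on $U$, we have $\bar\xi=\mathcal O(\delta\sqrt q)$. By convexity, $(1+\bar\xi)^{-1}=\mathcal O(1)$. Therefore
$$Np_i-1=\frac{\xi_i-\bar\xi}{1+\bar\xi}=\mathcal O(\delta),\qquad Y=\mathcal O(\delta^\chi).\tag{10}$$
By exchangeability, $\tau:=\mathbb E_Z[Y]=\mathbb E_Z[Z_1(Np_1-1)]$. A finite geometric expansion gives
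$$\tau=\sum_{s=1}^6\tau_s+\mathcal O(q^3\delta^7),\qquad\tau_s=\mathbb E_Z\big[Z_1(\xi_1-\bar\xi)(-\bar\xi)^{s-1}\big].$$
Write $\bar\xi=q\xi_1+X$, where $X$ is independent of $Z_1$ given $U$. Then
$$\tau_s=(-1)^{s-1}\sum_{j=1}^sq^{j-1}\Big\{\binom{s-1}{j-1}-q\binom sj\Big\}b_j\,\mathbb E_Z[X^{s-j}].$$
With $\bar q=1-q$, the moments of $X$ are
$$\mathbb E_ZX=0,\quad\mathbb E_ZX^2=q\bar qc_2,\quad\mathbb E_ZX^3=q^2\bar qc_3,\quad\mathbb E_ZX^4=\mathcal O(q^2\delta^4),$$
and $\mathbb E_ZX^5=q^5(N-1)\{c_5+10(N-2)c_2c_3\}=\mathcal O(q^3\delta^5)$. Hence $\tau_6=\mathcal O(q^3\delta^6)$, and
$$\begin{aligned}
\tau_1/\bar q&=b_1,\\
\tau_2/\bar q&=-qb_2,\\
\tau_3/\bar q&=q^2b_3+q(1-3q)c_2b_1,\\
\tau_4/\bar q&=-q^3b_4-q^2(3-6q)c_2b_2-q^2(1-4q)c_3b_1,\\
\tau_5/\bar q&=q^4b_5+q^3(6-10q)c_2b_3+q^3(4-10q)c_3b_2+\bar q^{-1}(1-5q)\mathbb E_Z[X^4]\,b_1.
\end{aligned}$$
Substituting (9) and using $c_1=0$, we find
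$$\tau/\bar q=\Lambda b_1+\eta+\mathcal O(q^3\delta^6),\tag{11}$$
where the scalar $\Lambda$ equals $1-qc_2+2q^2c_3+\mathcal O(q^2\delta^4)$ and
$$\begin{aligned}\eta={}&D(-qc_2+q^2c_3-q^3c_4+q^4c_5)-q^2(3-6q)c_2Dc_2\\&+q^3(6-10q)c_2Dc_3+q^3(4-10q)c_3Dc_2.\end{aligned}$$
In particular, $\eta=D\Psi_q+\mathcal O(q^2\delta^4)$ and $\Lambda b_1=-(1-qc_2)D\mathcal L_\gamma+\mathcal O(q^2\delta^4)$. Taking expectations in (11) proves (3).

In the noiseless scenario, all the terms in (11) are deterministic. If $q\delta^2$ is small, then $\Lambda\in[1/2,2]$ and $\Lambda^{-1}=1+qc_2-2q^2c_3+O(q^2\delta^4)$. Since $\eta=-qDc_2+q^2Dc_3+O(q^2\delta^4)$,
$$\begin{aligned}\eta/\Lambda&=\eta-q^2c_2Dc_2+q^3c_2Dc_3+2q^3c_3Dc_2+O(q^3\delta^6)\\&=D\Psi_q+q^3c_2Dc_3+O(q^3\delta^6).\end{aligned}$$
For the last equality, note that the total coefficients of $c_2Dc_2$, $c_2Dc_3$ and $c_3Dc_2$ are $-q^2(4-6q)$, $q^3(7-10q)$ and $q^3(6-10q)$. This proves (4) with $\lambda=\bar q\Lambda$. ∎

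### 5.2 Proof of Theorem 1

Write $q_n=1/N_n$ and $h_n=h_{\gamma_n,N_n}$, and define the martingale differences $\zeta_{n+1}=\gamma_n^{-1/2}Y_{n+1}-h_n(\theta_n)$. By S, the sequence $s_n=\beta_n\gamma_n^{\alpha/2+\chi\alpha-2}$ is a constant times a negative power of $n$.

#### 5.2.1 A fluctuation lemma

**Lemma 2.** *Assume A1–A2 and S. Let $\mathsf g_k$ be a function of $\theta_k$ with $\|\mathsf g_k\|\le C\gamma_k^{(\alpha-1)/2}$. Almost surely, for every $T$,*
$$\max_{m\in I_n(T)}\Big\{\Big|\sum_{k=n}^{m-1}\beta_k\langle\mathsf g_k,\zeta_{k+1}\rangle\Big|+\sum_{k=n}^{m-1}\gamma_k^{\alpha/2-1}\|\theta_{k+1}-\theta_k\|^2\Big\}\to0.$$

*Proof.* Fix $p\ge2$ and take $n$ large. By (6) and (10), the squared $L^p$ norm of the maximum of the first term is at most $C\sum\beta_k^2\gamma_k^{\alpha+\chi\alpha-2}\le CTs_n$, where the sum runs over the window. By Minkowski's inequality and (10), the $L^p$ norm of the second term is at most $C\sum\beta_ks_k\le CTs_n$. Choose $p$ such that $\sum_ns_n^{p/2}<\infty$, and apply Markov's inequality and the Borel–Cantelli lemma for each integer $T$. ∎

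#### 5.2.2 A descent inequality

Let $\varepsilon_n=q_n\gamma_n^{(3\alpha-1)/2}$ under the first condition of the theorem, and $\varepsilon_n=q_n^3\gamma_n^{(5\alpha-1)/2}$ under the second. In both cases $\varepsilon_n$ decays polynomially. Also $q_n\gamma_n^\alpha\to0$, because $\alpha=0$ forces $\nu>0$. Lemma 1 then gives $\sup|V_n-L_{\gamma_n}|\to0$, and shows that the $V_n$ are uniformly bounded below for large $n$.

By Proposition 1, for large $n$ we have $h_n=-\lambda_n(\nabla V_n+r_n)$, with $\lambda_n\in[1/4,2]$ and $\|r_n\|\le C\varepsilon_n$. With $\mathsf g_n=\nabla V_n(\theta_n)$, this gives
$$\langle\mathsf g_n,h_n(\theta_n)\rangle\le-\|\mathsf g_n\|^2/8+C\varepsilon_n^2.$$
Taylor's formula and Lemma 1 yield
$$\begin{aligned}V_{n+1}(\theta_{n+1})\le{}&V_n(\theta_n)-\tfrac18\beta_n\|\mathsf g_n\|^2+\beta_n\langle\mathsf g_n,\zeta_{n+1}\rangle+C\gamma_n^{\alpha/2-1}\|\theta_{n+1}-\theta_n\|^2\\&+C\big(\beta_n\varepsilon_n^2+\gamma_n^{\alpha/2}/n+q_n-q_{n+1}\big).\end{aligned}\tag{12}$$
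Here $\gamma_n^{\alpha/2}/n=o(\beta_n)$, since $(\alpha,\iota)\ne(0,1)$, and $(q_n)$ is non-increasing. Summing (12) over a window and applying Lemma 2 proves part 1.

All the terms in (12) are integrable, since $\|Y\|\le2\sum_i\|Z_i\|$ and $V_n$ grows at most quadratically. The conditional mean of the term containing $\|\theta_{n+1}-\theta_n\|^2$ is at most $C\beta_ns_n$. Taking expectations and summing from a large $n_0$ gives
$$\sum_{k=n_0}^{n-1}\beta_k\mathbb E\|\mathsf g_k\|^2=o(\sigma_n).$$
Since $\sigma_n\to\infty$, we get $\liminf_n\mathbb E\|\mathsf g_n\|^2=0$. Fatou's lemma proves part 2.

If $\iota=1$, then $\alpha>0$, and the sequences $\beta_ns_n$, $\beta_n\varepsilon_n^2$, $\gamma_n^{\alpha/2}/n$ and $q_n-q_{n+1}$ are all summable. By (12), $V_n(\theta_n)$ plus a deterministic sequence tending to zero is a supermartingale bounded below. It therefore converges almost surely. Since $\sup|V_n-l|\to0$, part 3 follows. ∎

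### 5.3 Proof of Theorem 2

#### 5.3.1 Two preliminary calculations

For a deterministic function $f$, let $\tau(f)=\mathbb E[\sum_ip_iZ_i]$, where $p_i\propto e^{-f(Z_i)}$. Adding a constant to $f$ does not change $\tau(f)$.

**Lemma 3.** *Suppose that $|f(z)|\le C\delta(1+\|z\|)$ and $|R(z)|\le\varrho(1+\|z\|)$, where $\delta\le1$ and $\varrho\le C\delta$. Then, uniformly in $N$,*
$$\tau(f+R)=\tau(f)-(1-q)\mathbb E[ZR(Z)]+O(\delta\varrho).$$

*Proof.* Let $p_i^t$ be the weights associated with $f+tR$. Then
$$\partial_tp_i^t=-p_i^t\Big\{R(Z_i)-\sum_jp_j^tR(Z_j)\Big\}.$$
By (10), $Np_i^t=1+\mathcal O(\delta)$ uniformly in $t\in[0,1]$. Replacing each weight on the right by $q$ therefore changes $\sum_i\mathbb E[Z_i\partial_tp_i^t]$ by $O(\delta\varrho)$. After this replacement the sum equals $-(1-q)\mathbb E[ZR(Z)]$. It remains to integrate in $t$. ∎

Let $P_t$ denote convolution with $\mathcal N(0,tI)$, and let $\langle\cdot\rangle$ denote the mean over a period. For the function $g$ of Section 3,
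$$g^2=1-\sin x+\tfrac12\cos2x-\sin3x-\tfrac12\cos4x,\qquad(P_tg)'=-e^{-t/2}\sin x-2e^{-2t}\cos2x.$$
It follows that, for $s>0$,
$$H(s):=s\big\langle P_{s^2}(g^2)\,(P_{s^2}g)'\big\rangle=\frac s2\big(e^{-s^2}-e^{-4s^2}\big)>0.$$
Since $\langle(P_tg)^2(P_tg)'\rangle=0$, the number $H(s)$ is also the mean over a uniform phase $\varphi$ of
$$\operatorname{Var}_Z\{g(\varphi+sZ)\}\;\mathbb E_Z[Zg(\varphi+sZ)],$$
where $Z$ is here a scalar standard Gaussian variable.

#### 5.3.2 Construction of the loss

Let $a=(1-2\nu/\kappa)/3$. Then $a>0$, $\alpha\le a\le1/3$, and
$$q_n\gamma_n^{(3a-1)/2}\to\Gamma\in(0,\infty).$$
In this subsection $\delta=\gamma^{a/2}$. Let $U$ consist of $2d$ independent copies $W_j,\widetilde W_j$ of (5). For a constant $A_0$ and bounded Lipschitz functions $A_1,\dots,A_d$, set
$$\ell(x,U)=l(x)+\sum_{j=1}^d\big\{A_j(x)W_j(x^{(j)})-A_0\widetilde W_j(x^{(j)})\big\}.$$
This loss has mean $l$. It satisfies A1–A2 with $\alpha'=1$ and a constant $J$, both for the exponent $a$ and for the exponent $\alpha$.

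Fix $\theta$. Let $\ell^0(x,U)$ be the sum above with $A_j(x)$ replaced by $A_j(\theta)$, and let $h^0_{\gamma,N}$ be the mean field of $\ell^0$. The remainder
$$R(z)=(\ell-\ell^0)(\theta+\sqrt\gamma z,U)-l(\theta)$$
satisfies $|R(z)|\le C\sqrt\gamma\|z\|$, and its mean over $U$ is $l(\theta+\sqrt\gamma z)-l(\theta)$. Applying Lemma 3 for each $U$ and averaging gives
$$h_{\gamma,N}(\theta)=h^0_{\gamma,N}(\theta)-(1-q)\nabla l(\theta)+O(\delta).$$

The field $\ell^0$ is stationary, so its corrected potential is constant. Let $\tilde f$ be $\ell^0(\theta+\sqrt\gamma Z,U)$ minus its $\mathbb E_Z$-mean. By (3) and (8),
$$h^0_{\gamma,N}(\theta)=(1-q)q\gamma^{-1/2}\Big\{\mathbb E\big[\mathbb E_Z(\tilde f^2)\,\mathbb E_Z(Z\tilde f)\big]+O(\delta^4)\Big\}.$$
Expand the three factors $\tilde f$ using the absolutely convergent series (5). Given the frequencies, the terms of these series are independent and centred. Hence only the products of three identical terms have non-zero mean. The $j$th coordinate of the expectation is therefore $A_j(\theta)^3-A_0^3$ times
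$$\mathbb E\sum_{k\ge k_0}\omega_k^{-3a}H(\omega_k\sqrt\gamma)=\frac{\delta^3}{\log2}\int_{2^{k_0}\sqrt\gamma}^\infty s^{-3a-1}H(s)\,ds.$$
Let $\mathcal K_a=(\log2)^{-1}\int_0^\infty s^{-3a-1}H(s)\,ds$, which is positive and finite. Frullani's integral gives $\mathcal K_{1/3}=1/2$. We have shown that, uniformly in $\theta$ and $N$ as $\gamma\to0$,
$$\frac{h^{(j)}_{\gamma,N}(\theta)}{1-q}=-\partial_jl(\theta)+q\gamma^{(3a-1)/2}\big\{\mathcal K_a(A_j(\theta)^3-A_0^3)+o(1)\big\}+O(\delta).\tag{13}$$
By (3), $h_{\gamma,N}\to-\nabla L_\gamma$ as $N\to\infty$ with $\gamma$ fixed. Thus (13) gives $\nabla L_\gamma=\nabla l+O(\delta)$, which proves part 1.

Now let $q_\infty=\lim q_n\le1/2$ and choose
$$A_j=\Big(A_0^3+\frac{\partial_jl+B^{(j)}/(1-q_\infty)}{\mathcal K_a\Gamma}\Big)^{1/3},$$
with $A_0$ so large that the expression in parentheses is at least one. These functions are bounded and Lipschitz, and (13) shows that $h_n\to B$ uniformly. They do not depend on $k_0$, which we take large enough to ensure $|\ell-l|\le\varepsilon$.

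#### 5.3.3 From the mean field to the iterates

Lemma 2, applied with constant vectors $\mathsf g_k$, gives
$$\theta_m=\theta_n+\sum_{k=n}^{m-1}\beta_kB(\theta_k)+o(1)$$
almost surely, uniformly in $m\in I_n(T)$. The points $\Phi_{\sigma_m-\sigma_n}(\theta_n)$ satisfy the same relation with error $O(\beta_n)$, since $B$ is bounded and Lipschitz. The discrete Gronwall inequality proves part 2.

Finally, take $B(\theta)=-(\theta-\theta^\dagger)/\max(1,\|\theta-\theta^\dagger\|)$. Consider a sequence of indices along which $\sigma_n$ has increments in $[1,2]$. The corresponding distances $d_k$ to $\theta^\dagger$ satisfy
$$d_{k+1}\le d_k-c\min(d_k,1)+o(1)$$
for some $c\in(0,1)$, so $d_k\to0$. Part 2 then gives $\theta_n\to\theta^\dagger$. ∎

### 5.4 Proof of Theorem 3

We first build a periodic objective whose corrected potential has almost flat valleys, along which the quintic term in (4) produces a constant drift. We then superpose rescaled copies of this objective.

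#### 5.4.1 A periodic objective with a one-way drift

In this subsection $y=(y_1,y_2)\in\mathbb R^2$ and $\Theta(y)=y_1+\cos y_2$.

**Lemma 4.** *For every integer $K\ge6$ there are $c,C,\epsilon_0>0$ with the following property. For all $\epsilon\in(0,\epsilon_0]$ and $N\ge2$, there is a smooth periodic objective $w:\mathbb R^2\to\mathbb R$ such that $|w|\le C\epsilon$, $\|\nabla w\|\le C\epsilon\log(1/\epsilon)$, and whose mean field satisfies*
$$\langle\nabla\Theta(y),h_{t,N}(y)\rangle\ge cq^3\epsilon^5-C\big\{q^3\epsilon^5(\epsilon+1-t)+(1-t)^K+\epsilon^K\big\}$$
*for all $y\in\mathbb R^2$ and all variances $t\in[1/2,1]$.*

*Proof.* Constants may depend on $K$, but not on $\epsilon$, $q$, $t$ or $y$.

*Step 1: prescribing local moments.* Let $F_0(y_1,s)=\cos s+g(y_1)\cos2s$. Its mean over $s$ is zero, and its second and third moments over $s$ are
$$\mu_2=\tfrac12(1+g^2),\qquad\mu_3=\tfrac34g.$$
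The function $P_1\mu_2\,(P_1\mu_3)'$ has mean $H_0=3H(1)/8>0$. Hence there is a trigonometric polynomial $S(y_1)$ with
$$S'+P_1\mu_2\,(P_1\mu_3)'=H_0.\tag{14}$$
Set $M=\lceil\log(1/\epsilon)\rceil$ and define
$$w=-\log(1+F),\qquad F(y)=\epsilon F_0(y_1,My_1)+v(y),\qquad v=q\sum_{i=2}^K\epsilon^iv_i.$$
The $v_i$ are chosen in Step 2. They will be real trigonometric polynomials in $y$, even in $y_2$ and independent of $\epsilon$, with coefficients polynomial in $q$. The bounds on $w$ and $\nabla w$ follow from this form.

For this objective, $-L_t=\log(1+m_1)$ and
$$c_j=(1+m_1)^{-j}\sum_{k=0}^j\binom jkm_k(-m_1)^{j-k},\qquad m_k=P_t(F^k).\tag{15}$$
Let $\tilde m_k$ be the image under $P_t$ of the mean over $s$ of $\{\epsilon F_0(y_1,s)+v(y)\}^k$. For $k\le5$, the difference $m_k-\tilde m_k$ comes from a bounded number of Fourier modes with bounded coefficients. For small $\epsilon$, their frequencies have size between $M/2$ and $CM$, so $P_t$ multiplies them by at most $e^{-M^2/16}$. Therefore $m_k-\tilde m_k=O(\epsilon^K)$ in the $C^1$ norm in $y$.

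Define $\tilde c_j$ from the $\tilde m_k$ as in (15), and let $\mathcal G=\log(1+\tilde m_1)+\Psi_q(\tilde c)$. Since $\tilde c_j=\epsilon^jP_t\mu_j+O(\epsilon^{j+1})$ in $C^1$ for $j=2,3$, we obtain
$$-\nabla V_{t,N}=\nabla\mathcal G+O(\epsilon^K),\qquad c_2\nabla c_3=\epsilon^5\big\{(P_1\mu_2\,(P_1\mu_3)',\,0)+O(\epsilon+1-t)\big\}.\tag{16}$$

*Step 2: flattening the potential.* Taylor expansion in $\epsilon$ gives, in $C^1$,
$$\mathcal G=q\sum_{i=2}^K\epsilon^iG_i+O(\epsilon^{K+1}),\qquad G_i=P_tv_i+Q_i.$$
The factor $q$ can be extracted because both $\tilde m_1=P_tv$ and $\Psi_q$ are divisible by $q$. Apart from the linear term of the logarithm, every occurrence of $v$ is multiplied by a factor of order at least one in $\epsilon$. Thus $Q_i$ depends only on $v_2,\dots,v_{i-1}$. It is a trigonometric polynomial in $y$, even in $y_2$, with coefficients smooth in $t$ and polynomial in $q$.

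We have $Q_2=-P_t\mu_2$. We take $v_2=\mu_2+\cos y_2$, so that $G_2=e^{-t/2}\cos y_2$.

For $i=3,\dots,K$ in turn, we choose $v_i$ so that
$$\partial_t^r\big(G_i-\mathbf 1_{\{i=5\}}q^2S\big)\big|_{t=1}=0\qquad\text{for }0\le r<K,\ y_1\in\mathbb R,\ y_2\in\{0,\pi\}.\tag{17}$$
To see that this is possible, treat each mode $\cos ky_1$ or $\sin ky_1$ separately, and multiply it by $\sum_{j=0}^{2K-1}x_j\cos jy_2$, with unknowns $x_j$. After applying $P_t$, the half-sum and the half-difference of its coefficients on the lines $y_2=0$ and $y_2=\pi$ are
$$\sum_{j\text{ even}}x_je^{-t(k^2+j^2)/2}\qquad\text{and}\qquad\sum_{j\text{ odd}}x_je^{-t(k^2+j^2)/2}.$$
Each sum contains $K$ distinct exponentials. Prescribing its derivatives of orders $0,\dots,K-1$ at $t=1$ is therefore an invertible Vandermonde system. Only finitely many $k$ occur, and the solutions are polynomial in $q$, as required.

*Step 3: the drift.* A trigonometric polynomial that is even in $y_2$ is a polynomial in $\cos y_2$. It differs by $O(\sin^2y_2)$ from its affine interpolant at $\cos y_2=\pm1$, and its derivative in $y_2$ is $O(|\sin y_2|)$. Together with (17), this gives
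$$\begin{aligned}\partial_1\mathcal G&=q^3\epsilon^5S'+O\big(q\epsilon^3\sin^2y_2+(1-t)^K+\epsilon^K\big),\\-\sin y_2\,\partial_2\mathcal G&=q\epsilon^2\sin^2y_2\,\{e^{-t/2}+O(\epsilon)\}+O(\epsilon^K).\end{aligned}$$
We now apply (4) with $\delta=\epsilon$, so that its remainder is $O(q^3\epsilon^6)$. Using $\nabla\Theta=(1,-\sin y_2)$, (14) and (16), we obtain
$$\begin{aligned}\lambda^{-1}\langle\nabla\Theta,h_{t,N}\rangle={}&H_0q^3\epsilon^5+q\epsilon^2\sin^2y_2\,\{e^{-t/2}+O(\epsilon)\}\\&+O\big(q^3\epsilon^5(\epsilon+1-t)+(1-t)^K+\epsilon^K\big).\end{aligned}$$
The second term is non-negative for small $\epsilon$, and $\lambda\in[1/4,2]$. The lemma follows. ∎

#### 5.4.2 Superposition of scales

Choose $a\in(\alpha,1/5)$ and $\varsigma\in(0,\iota)$ such that $\kappa(1-5a)/2-3\nu>2\varsigma$. Put $\epsilon_n=\gamma_n^{a/2}$, so that
$$n^{-2\varsigma}q_n^3\epsilon_n^5\gamma_n^{-1/2}\to\infty.\tag{18}$$
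Fix $K\ge6$ with $K\min(\varsigma,\kappa a/2)>\kappa/2$.

Let $n^+=n+\lceil n^{\iota-\varsigma}\rceil$, so that $\sigma_{n^+}-\sigma_n\asymp n^{-\varsigma}$. For $m\in[n,n^+]$, the ratio $t=\gamma_m/\gamma_n$ satisfies $0\le1-t\le Cn^{-\varsigma}$. By the choice of $K$,
$$(1-t)^K+\epsilon_n^K=o(\sqrt{\gamma_n}).\tag{19}$$
Call $n$ *good* if $N_m$ is constant on $[n,n^+]$. There are infinitely many good integers. Indeed, $N_m$ has $O(n^\nu)$ jumps in $[n,2n]$, while this interval contains at least a constant times $n^{1-\iota+\varsigma}\ge n^{\nu+\varsigma}$ disjoint windows of this type.

For large good $n$, let $w$ be given by Lemma 4 for $(\epsilon_n,N_n)$. With $y=(\theta^{(1)},\theta^{(2)})/\sqrt{\gamma_n}$, set
$$w_n(\theta)=w(y),\qquad\Theta_n(\theta)=\sqrt{\gamma_n}\,\Theta(y).$$
The first two coordinates of the mean field of $w_n$ at variance $\gamma_m$ equal $\gamma_n^{-1/2}$ times the mean field of $w$ at variance $t$. By Lemma 4, (18) and (19), the inner product of this field with $\nabla\Theta_n$ is at least $2n^{2\varsigma}$, for all $\theta$ and all $m\in[n,n^+]$. Interpolating between the bounds on $w$ and $\nabla w$, and writing $[\cdot]_\alpha$ for the Hölder constant, we also have
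$$\|w_n\|_\infty+[w_n]_\alpha\le C\gamma_n^{(a-\alpha)/2}\log n\to0.$$

We can therefore choose large good integers $n_k$ inductively, with $n_{k+1}>m_k:=n_k^+$, such that

- $\|w_{n_k}\|_\infty+[w_{n_k}]_\alpha\le2^{-k}\varepsilon$;
- $\|w_{n_k}\|_\infty\le2^{-k}\sqrt{\gamma_{n_{k-1}}}$ for $k\geq2$;
- the Lipschitz constant of $l_0+\sum_{i<k}w_{n_i}$ is at most $\log n_k$.

Let $l=l_0+\sum_kw_{n_k}$. This objective satisfies part 1 of the theorem, and hence A1–A2.

Fix $m\in[n_k,m_k]$ and $\theta\in\mathbb R^d$. Up to an additive constant, the function $z\mapsto(l-w_{n_k})(\theta+\sqrt{\gamma_m}z)$ is bounded in absolute value by $\sqrt{\gamma_{n_k}}\log n_k\,(1+\|z\|)$. By Lemma 3 with $\delta=\epsilon_{n_k}$, the mean fields of $l$ and $w_{n_k}$ differ by $O(\log n_k)$. For large $k$, the mean field $h_m$ of $l$ thus satisfies
$$\langle\nabla\Theta_{n_k}(\theta),h_m(\theta)\rangle\ge n_k^{2\varsigma}\qquad\text{for all }\theta\in\mathbb R^d,\ m\in[n_k,m_k].$$

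The gradient of $\Theta_{n_k}$ has norm at most $\sqrt2$. On the window, its Hessian has norm at most $\gamma_{n_k}^{-1/2}\le\gamma_m^{\alpha/2-1}$. We apply Taylor's formula and Lemma 2, with $\mathsf g_m=\nabla\Theta_{n_k}(\theta_m)$ on the $k$th window and $\mathsf g_m=0$ outside the windows. Almost surely,
$$\Theta_{n_k}(\theta_{m_k})-\Theta_{n_k}(\theta_{n_k})\ge n_k^{2\varsigma}(\sigma_{m_k}-\sigma_{n_k})-o(1)\to\infty.$$
Since $|\Theta_n(\theta)-\theta^{(1)}|\le\sqrt{\gamma_n}$, part 2 follows.

In particular the iterates are unbounded, which proves the claim for coercive $l_0$.

Now let $l_0(\theta)=\sin\theta^{(1)}$ and $\varepsilon\le1/4$. By Lemma 2, $\theta_{n+1}-\theta_n\to0$ almost surely. In every sufficiently late window, $l_0(\theta_n)$ therefore rises from $-1+o(1)$ to $1-o(1)$. We have $|l-l_0|\le1/4$ and, by monotonicity of the smoothing, $|L_\gamma-l_0|\le1/4+o(1)$ uniformly. Both $l(\theta_n)$ and $L_{\gamma_n}(\theta_n)$ thus rise by at least one within each such window. This completes the proof. ∎
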